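# THE BISHOP–PHELPS SUPPORT POINT THEOREM DOES NOT IMPLY COMPLETENESS: NORMAL CONES AND WEAK SHARP MINIMA IN DENSE HYPERPLANES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct incomplete normed spaces in which the support points of every closed convex set are dense in its boundary. This gives a negative answer to the nonseparable case of a question going back to Klee and to Borwein and Tingley, which Fonf answered positively for separable spaces. More precisely, a Banach space of density at most the continuum has a dense hyperplane with this property if and only if it is not weakly compactly generated. In the hyperplanes constructed here, every proper lower semicontinuous convex function whose domain has dense linear span has a maximal monotone subdifferential. Moreover, local and bounded weak sharp minima of convex infinite optimization problems are characterized there by normal cones whenever the solution set has dense linear span. Without a restriction on the solution set, this characterization fails in every incomplete normed space. The proofs use a weak* cluster point outside the space as a substitute for a Slater point. The same method shows that a closed bounded convex subset of a Banach space is weakly compact if and only if its support points can be covered by countably many weakly compact sets.

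**Key words.** support points, weak sharp minima, infinite optimization problems, incomplete normed spaces, weakly compactly generated spaces

**AMS subject classifications.** 46B20, 46B26, 46N10, 49J52, 90C34

## 1. Introduction

Let $X$ be a real normed space, and consider the convex infinite optimization problem

$$\min f(x)\quad\text{s.t.}\quad x\in\Omega,\quad \phi_y(x)\le 0\quad\forall y\in Y. \tag{1.1}$$

Here $\Omega$ is closed and convex, $Y$ is an arbitrary nonempty set, and $f$ and the $\phi_y$ are proper, lower semicontinuous (lsc) and convex. Assume that the optimal value $\lambda$ is finite and the solution set $S$ is nonempty, and put

$$\hat f:=f+\sup_{y\in Y}[\phi_y]_++\mathrm d_\Omega. \tag{1.2}$$

The problem has weak sharp minima if $\alpha\,\mathrm d_S\le\hat f-\lambda$ for some $\alpha>0$. This may be required globally, near a given solution, or on each bounded set with $\alpha$ depending on the set. The standard test, which originates with Burke and Ferris [6], is the inclusion

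$$\alpha\mathbb B^*\cap \mathrm N_S(z)\subseteq\partial\hat f(z) \tag{1.3}$$

at the corresponding points $z\in S$. This *normal cone criterion* is known to be valid when $X$, or just $S$, is complete [17, 18, 19]. Li, Meng, Peng, Hu and Yao [13], building on Burke and Deng [5], formulate it in arbitrary normed spaces.

Inclusion (1.3) can detect sharpness only where $\mathrm N_S(z)\ne\{0\}$, that is, at the *support points* of $S$. In a Banach space these are dense in the boundary of $S$, by the Bishop–Phelps theorem [2]. In an incomplete space there may be none, as Klee [12] showed. A theory in normed spaces therefore meets the following question, which goes back to Klee and to Borwein and Tingley [3].

**(Q)** *Does every incomplete normed space contain a nonempty closed bounded convex set without support points?*

Fonf [10] settled the separable case.

**Theorem 1.1** (Fonf). *The answer to* (Q) *is positive for every separable incomplete normed space.*

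It follows easily that the normal cone criterion fails for some set in *every* incomplete normed space (Proposition 5.2). Thus assertions (I) of [13, Theorems 3.6, 3.8 and 3.9] need an additional hypothesis. On the other hand, Theorem 1.1 does not answer (Q) in a nonseparable space, because a set lying in a proper closed subspace is supported at each of its points. The question concerns *total* sets, meaning sets with dense linear span. To the best of our knowledge, its nonseparable case has remained open.

We show that the answer is negative. For Banach spaces of density at most the continuum $\mathfrak c$, we determine exactly when a dense hyperplane can serve as a counterexample. Recall that a Banach space is *weakly compactly generated* (WCG) if it has a total weakly compact subset.

**Theorem 1.2.** *Let $E$ be a Banach space. Consider the following properties of a dense linear hyperplane $X$ of $E$.*

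(a) *Every nonempty closed bounded convex subset of $X$ has a support point.*

(b) *The support points of every closed convex subset of $X$ are dense in its boundary.*

(c) *Every proper lsc convex function on $X$ with total domain has a maximal monotone subdifferential.*

(d) *The normal cone criterion for local and bounded weak sharp minima (Definition 5.1) is valid for every total closed convex subset of $X$.*

*Then the following assertions hold.*

(I) *If $E$ is not WCG and has density at most $\mathfrak c$, then some dense hyperplane has all of* (a)–(d).

(II) *If $E$ is WCG, then no dense hyperplane has any of* (a)–(d).

Assertion (I) applies to $\ell_\infty$, $L_\infty[0,1]$, $\ell_1(\omega_1)$ and the space of measures $C[0,1]^*$. It uses no set-theoretic assumption beyond ZFC. It contrasts with the examples of nowhere subdifferentiable lsc convex functions on incomplete spaces given by Brøndsted and Rockafellar [4] and by Wachsmuth [16].

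The main work takes place in the Banach space $E$. De Bernardi and Veselý [7] proved that a closed bounded convex set with more than one point, in a Banach space of dimension at least two, has at least $\mathfrak c$ support points. Cardinality does not suffice for our purpose, since all these points can lie in a subspace of countable dimension (see Lemma 4.4). We prove that if the set is not weakly compact, then its support points contain a *linearly independent Cantor set* near each boundary point, with control of the supporting functionals (Theorem 3.3).

The control comes from a weak* cluster point $\xi\in E^{**}\setminus E$ of the set. It acts as a common Slater point for infinitely many successive constraints, and the sum of all their Lagrange multipliers is bounded in terms of $\xi$. As a by-product we obtain a weak compactness test (Corollary 3.5). In contrast to James's theorem [11], it restricts where functionals attain their suprema and does not require that all of them do so.

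Section 2 collects notation and known facts. Section 3 constructs the Cantor sets, and section 4 applies them to dense hyperplanes. Section 5 treats weak sharp minima and completes the proof of Theorem 1.2.

## 2. Notation and preliminary results

Throughout, $E\ne\{0\}$ is a real Banach space, regarded as a subspace of $E^{**}$, and $X$ is a dense linear subspace of $E$. We identify $X^*$ with $E^*$ and write $\langle u,x\rangle$ for the pairing of $u\in E^*$ with $x\in E^{**}$. Closed balls are denoted by $\mathbb B(x,r)$, and the closed unit balls of $E,E^*,E^{**}$ by $\mathbb B,\mathbb B^*,\mathbb B^{**}$. The symbols $\mathrm d_A$, $\delta_A$ and $\operatorname{co}A$ denote the distance function, the indicator function and the convex hull of $A$.

For a proper convex function $g$, we write $\partial g$ for its subdifferential, $\operatorname{gph}\partial g$ for the graph of $\partial g$, and $[g\le\rho]$ for a sublevel set. The normal cone of a convex set $C$ is $\mathrm N_C:=\partial\delta_C$. An *independent Cantor set* is a linearly independent subset of $E$ homeomorphic to $\{0,1\}^{\mathbb N}$.

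We use the following classical results; see [17] for convex analysis and [9] for Banach space theory.

**Lemma 2.1.** *Let $g,g_1,g_2$ be proper lsc convex functions on $E$.*

(i) *If $g_1$ is finite and continuous at a point of $\operatorname{dom}g_2$, then $\partial(g_1+g_2)=\partial g_1+\partial g_2$.*

(ii) *If $g$ is bounded below, $z_0\in\operatorname{dom}g$ and $\kappa>0$, then there is $z$ with $g(z)\le g(z_0)$ and $\partial g(z)\cap\kappa\mathbb B^*\neq\emptyset$.*

(iii) *The support points of a closed convex subset of $E$ are dense in its boundary* [2].

(iv) *The set $\operatorname{dom}\partial g$ is dense in $\operatorname{dom}g$* [4], *and $\partial g$ is maximal monotone* [15]. *In particular, $\operatorname{gph}\partial g$ is norm closed.*

Assertion (ii) is Ekeland's principle [8] combined with (i).

Call $A\subseteq E$ a *null family* if $\{a\in A: |\langle u,a\rangle|>\varepsilon\}$ is finite for all $u\in E^*$ and $\varepsilon>0$. Such a set is bounded, by the uniform boundedness principle. By the Amir–Lindenstrauss theorem [1], a WCG space $E$ admits an injective weak*-to-weak continuous operator from $E^*$ into some $c_0(\Gamma)$. The coordinates of this operator are elements of $E$, which gives the next lemma.

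**Lemma 2.2.** *Every WCG Banach space contains a total null family.*

**Definition 2.3.** A *remote point* of $A\subseteq E$ is a point $\xi\in E^{**}\setminus E$ in the weak* closure of a bounded subset of $A$. We put $\theta(\xi):=\mathrm d_E(\xi)>0$.

Thus $A$ has no remote point exactly when its bounded subsets are relatively weakly compact in $E$.

**Lemma 2.4.** *If $E$ is not WCG and $\bigcup_{n\ge1}A_n$ is total, then some $A_n$ has a remote point.*

*Proof.* Otherwise the weak closures of the sets $A_n\cap m\mathbb B$, $m,n\ge1$, are weakly compact. Enumerate them as $W_1,W_2,\dots$ and choose $c_k>0$ with $c_kW_k\subseteq k^{-1}\mathbb B$. Then $\{0\}\cup\bigcup_kc_kW_k$ is weakly compact and total, a contradiction. □

**Remark 2.5.** Let $g$ be proper, lsc and convex on $X$. The closure of its epigraph in $E\times\mathbb R$ is the epigraph of an lsc convex function $\bar g$, and $\bar g=g$ on $X$. The two functions have the same continuous affine minorants. Hence $\bar g$ is proper and $\partial\bar g(z)=\partial g(z)$ for $z\in X$. In particular, if $C$ is closed and convex in $X$ and $K$ is its closure in $E$, then $K\cap X=C$ and $\mathrm N_K=\mathrm N_C$ on $C$. Also $\mathrm d_K=\mathrm d_C$ on $X$.

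## 3. Subgradients and support points in Banach spaces

We begin with a separation lemma.

**Lemma 3.1.** *Let $\xi\in E^{**}\setminus E$, $0<b<\theta(\xi)$ and $\eta>0$. Let $L\subseteq E$ be a finite-dimensional subspace, and let $W\subseteq E$ be weakly compact. Then there is $h\in E^*$ such that*

$$\|h\|=1,\qquad h|_L=0,\qquad h<\eta\ \text{ on }W,\qquad \langle h,\xi\rangle>b. \tag{3.1}$$

*Proof.* The closed convex hull $V$ of $W\cup\{0\}$ is weakly compact by Krein's theorem. Put $M:=\|\xi\|/\eta$. The convex set $MV+b\mathbb B^{**}+L$ is weak* closed, being the sum of a weak* compact set and a finite-dimensional subspace. It omits $\xi$ because $b<\theta(\xi)$. Hence some $h\in E^*$ of norm one satisfies

$$\langle h,\xi\rangle>M\sup_Vh+b+\sup_Lh.$$

This forces $h|_L=0$. Since $\sup_Vh\ge0$ and $\langle h,\xi\rangle\le M\eta$, the other assertions follow. □

In the next two results we make the following assumption:

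- $g$ is proper, lsc and convex on $E$, $\rho\in\mathbb R$, and $\xi$ is a remote point of $[g\le\rho]$.

Write $\theta:=\theta(\xi)$, and fix $R>0$ such that $\xi$ lies in the weak* closure of $[g\le\rho]\cap R\mathbb B$. For $(x,u)\in\operatorname{gph}\partial g$ define the *gap*

$$\gamma(x,u):=\rho-g(x)-\langle u,\xi-x\rangle. \tag{3.2}$$

We have $\rho-g(x)-\langle u,p-x\rangle\ge0$ for all $p\in[g\le\rho]$. Passing to the weak* closure gives $\gamma(x,u)\ge0$.

The following proposition moves $x$ off a prescribed small set. The subgradient may change substantially, but the change is paid for by a decrease of the gap.

**Proposition 3.2.** *Let $(x,u)\in\operatorname{gph}\partial g$, $0<a<\theta$ and $0<\varepsilon\le1$. Let $L\subseteq E$ be a finite-dimensional subspace, and let $W\subseteq E$ be weakly compact. Then there is $(x',u')\in\operatorname{gph}\partial g$ such that*

$$x'\notin L\cup W,\qquad \|x'-x\|\le\varepsilon,\qquad \|(u'-u)|_L\|\le\varepsilon, \tag{3.3}$$

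$$a\|u'-u\|\le\gamma(x,u)-\gamma(x',u')+\varepsilon. \tag{3.4}$$

*Proof.* Enlarging $L$, we may assume that $x\in L$. Fix $b\in(a,\theta)$ and $\kappa>0$ with

$$2\kappa(1+a+\|\xi-x\|)\le\varepsilon. \tag{3.5}$$

Put $D:=|\rho-g(x)|+(\|u\|+\kappa)(R+\|x\|)$, and choose $\eta\in(0,b-a]$ with $\eta D\le b\kappa\varepsilon$. Take $h$ as in (3.1). Since $\langle h,\xi\rangle>b$, there is $p\in[g\le\rho]\cap R\mathbb B$ with $\langle h,p\rangle>b$.

Let $H:=\{z\in E:\langle h,z\rangle\ge\eta\}$ and

$$G(z):=g(z)-g(x)-\langle u,z-x\rangle+\kappa\|z-x\|+\delta_H(z).$$

As $u\in\partial g(x)$, we have $G(z)\ge\kappa\|z-x\|$ for all $z$. Put $s:=\eta/\langle h,p\rangle\in(0,1)$ and $z_0:=x+s(p-x)$. Then $z_0\in H$ because $\langle h,x\rangle=0$, and convexity gives

$$G(z_0)\le sD\le\eta D/b\le\kappa\varepsilon.$$

By Lemma 2.1(ii), there is $x'$ with $G(x')\le\kappa\varepsilon$ and $\partial G(x')\cap\kappa\mathbb B^*\neq\emptyset$. It follows that $\|x'-x\|\le\varepsilon$ and $x'\in H$. In particular, $x'\notin L\cup W$ by (3.1).

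The point $p$ belongs to $\operatorname{dom}g\cap\operatorname{int}H$, so the sum rule applies to $G$. It yields $u'\in\partial g(x')$, $t\ge0$ and $e\in E^*$ with

$$u'=u+th+e,\qquad \|e\|\le2\kappa,\qquad t\,(\langle h,x'\rangle-\eta)=0. \tag{3.6}$$

Since $h|_L=0$ and $2\kappa\le\varepsilon$, this completes the proof of (3.3).

To prove (3.4), use $g(x')\ge g(x)+\langle u,x'-x\rangle$ and (3.6):

$$\begin{aligned}\gamma(x',u')&\le\gamma(x,u)-t\langle h,\xi-x'\rangle-\langle e,\xi-x'\rangle\\&\le\gamma(x,u)-t(b-\eta)+2\kappa(\|\xi-x\|+1).\end{aligned}$$

Now $b-\eta\ge a$ and $\|u'-u\|\le t+2\kappa$, so (3.4) follows from (3.5). □

We iterate this step along a binary tree. The method of keeping the branches independent is familiar from Mycielski's work [14]. Estimate (3.4) makes the subgradients converge along every branch.

**Theorem 3.3.** *Let $(x_0,u_0)\in\operatorname{gph}\partial g$ and $\varepsilon>0$. Let $L\subseteq E$ be a finite-dimensional subspace, and let $W_1,W_2,\dots$ be weakly compact subsets of $E$. Then there are an independent Cantor set*

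$$P\subseteq\mathbb B(x_0,\varepsilon)\setminus\bigcup_nW_n$$

*and subgradients $u_z\in\partial g(z)$, $z\in P$, which form a norm separable set and satisfy*

$$\|(u_z-u_0)|_L\|\le\varepsilon,\qquad \|u_z-u_0\|\le\frac{\gamma(x_0,u_0)}{\theta}+\varepsilon. \tag{3.7}$$

*Proof.* Write $\gamma_0:=\gamma(x_0,u_0)$. Choose $a\in(0,\theta)$ and $0<\tau\le\min\{1,\varepsilon\}$ with $(\gamma_0+\tau)/a\le\gamma_0/\theta+\varepsilon$.

We construct pairs $(x_s,u_s)\in\operatorname{gph}\partial g$, indexed by finite binary words $s$, and radii $r_n\in(0,2^{-n}\tau]$. The empty word carries the given pair, and $r_0:=\tau$. For a word $s$ of length $n$, put $B_s:=\mathbb B(x_s,r_n)$. If $n\ge1$, let $s^-$ be $s$ with its last letter removed. For every $n\ge1$ we require:

1. $B_s\subseteq B_{s^-}\setminus W_n$ for each $s\in\{0,1\}^n$.
2. Every family $(z_s)_{s\in\{0,1\}^n}$ with $z_s\in B_s$ is linearly independent.
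3. For each $s\in\{0,1\}^n$, we have $\|(u_s-u_{s^-})|_L\|\le2^{-n}\tau$ and
$$a\|u_s-u_{s^-}\|\le\gamma(x_{s^-},u_{s^-})-\gamma(x_s,u_s)+2^{-n}\tau.$$

Suppose that level $n-1$ has been constructed, and treat the words $s$ of length $n$ one at a time. Apply Proposition 3.2 to $(x_{s^-},u_{s^-})$ with tolerance $r_{n-1}/2$, with the set $W_n$, and with the subspace spanned by $L$ and the points already chosen at level $n$. The resulting pairs satisfy condition 3. Their first components are linearly independent and lie outside $W_n$. Linear independence of a finite family is an open condition, and $W_n$ is closed. Hence conditions 1 and 2 hold for a sufficiently small $r_n\le r_{n-1}/2$.

For $\sigma\in\{0,1\}^{\mathbb N}$, let $x_\sigma$ be the unique point of $\bigcap_nB_{\sigma|n}$. The map $\sigma\mapsto x_\sigma$ is continuous. Finitely many distinct branches have distinct initial words at some level, so their images are linearly independent by condition 2. The map is therefore injective, and its range $P$ is an independent Cantor set. By condition 1, $P$ lies in $\mathbb B(x_0,\varepsilon)$ and misses every $W_n$.

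Since the gap is nonnegative, summing condition 3 along a branch gives

$$a\sum_{n\ge1}\|u_{\sigma|n}-u_{\sigma|(n-1)}\|\le\gamma_0+\tau.$$

Thus $u_{\sigma|n}$ converges in norm. Call its limit $u_z$, where $z=x_\sigma$. Then $u_z\in\partial g(z)$ because the graph is closed, and (3.7) follows from condition 3 and the choice of $a$ and $\tau$. All the $u_z$ lie in the closure of the countable set $\{u_s\}$. □

**Corollary 3.4.** *Let $K\subseteq E$ be a closed convex set with a remote point, and let $W_1,W_2,\dots$ be weakly compact. Then each neighborhood of a boundary point of $K$ contains an independent Cantor set of support points of $K$ that misses $\bigcup_nW_n$. Nonzero normals at these points can be chosen from a separable subset of $E^*$.*

*Proof.* By Lemma 2.1(iii), the interior of the neighborhood contains a point $x_0\in K$ with a normal $u_0\ne0$. Choose a finite-dimensional $L$ with $u_0|_L\ne0$. Apply Theorem 3.3 to $g=\delta_K$ and $\rho=0$, with a sufficiently small $\varepsilon<\|u_0|_L\|$. □

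**Corollary 3.5.** *A closed bounded convex subset of a Banach space is weakly compact if and only if its support points can be covered by countably many weakly compact sets.*

*Proof.* Necessity is trivial. If the set is not weakly compact, then it has a remote point and a boundary point, and Corollary 3.4 applies. □

## 4. Support points in dense hyperplanes

### 4.1. Spaces that are not weakly compactly generated

**Definition 4.1.** A dense linear subspace of $E$ is a *Bernstein subspace* if it meets every independent Cantor set in $E$.

The next lemma is a linear version of the classical construction of a Bernstein set.

**Lemma 4.2.** *Every nonreflexive Banach space $E$ of density at most $\mathfrak c$ has a Bernstein subspace of codimension one.*

*Proof.* By Goldstine's theorem, $E$ has a remote point. Theorem 3.3 with $g=0$ then shows that every ball contains an independent Cantor set.

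We have $|E|=\mathfrak c$, and every compact subset of $E$ is the closure of a countable set. So the independent Cantor sets can be listed as $(P_i)_{i<\mathfrak c}$. Fix $w\ne0$ and choose recursively

$$b_i\in P_i\setminus\operatorname{span}\big(\{w\}\cup\{b_j:j<i\}\big).$$

This is possible because $P_i$ consists of $\mathfrak c$ independent vectors, while the span has dimension less than $\mathfrak c$. Extend $\{w\}\cup\{b_i:i<\mathfrak c\}$ to a Hamel basis, and let $X$ be the span of all basis vectors other than $w$. Then $X$ has codimension one and meets each $P_i$. It meets every ball, so it is dense. □

**Theorem 4.3.** *Let $X$ be a Bernstein subspace of a Banach space $E$ that is not WCG.*

(i) *The support points of every closed convex set $C\subseteq X$ are dense in the boundary of $C$ in $X$.*

(ii) *If $g$ is proper, lsc and convex on $X$ and $\operatorname{dom}g$ is total, then $\operatorname{dom}\partial g$ is dense in $\operatorname{dom}g$, and $\partial g$ is maximal monotone in $X\times X^*$.*

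*Proof.* (i) If $C$ is not total, a nonzero continuous functional vanishes on it, and every point of $C$ is a support point.

Suppose that $C$ is total. Its closure $K$ in $E$ has a remote point by Lemma 2.4. Since $X\setminus C\subseteq E\setminus K$, a boundary point of $C$ in $X$ is a boundary point of $K$ in $E$. By Corollary 3.4, each of its neighborhoods contains an independent Cantor set of support points of $K$. This Cantor set contains a point of $X$, which is a support point of $C$ by Remark 2.5.

(ii) By Lemma 2.4, some sublevel set of $g$, and hence of $\bar g$, has a remote point. Let $(x_0,u_0)\in\operatorname{gph}\partial\bar g$ and $v\in E$. Apply Theorem 3.3 with $L=\mathbb Rv$ and $\varepsilon=1/k$, and intersect the resulting Cantor set with $X$. This gives pairs $(z_k,v_k)\in\operatorname{gph}\partial g$ with

$$z_k\to x_0,\qquad\sup_k\|v_k\|<\infty,\qquad\langle v_k-u_0,v\rangle\to0. \tag{4.1}$$

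Together with Lemma 2.1(iv), this proves the density assertion.

Now let $(x,u)\in X\times X^*$ be monotonically related to $\operatorname{gph}\partial g$. For any $(x_0,u_0)\in\operatorname{gph}\partial\bar g$, use (4.1) with $v=x-x_0$ to get

$$0\le\langle u-v_k,x-z_k\rangle\longrightarrow\langle u-u_0,x-x_0\rangle.$$

The maximality of $\partial\bar g$ yields $u\in\partial\bar g(x)=\partial g(x)$. □

### 4.2. Weakly compactly generated spaces

For the converse we use sets over which all nonzero linear objectives have weak sharp minima on finite-dimensional faces.

**Lemma 4.4.** *Let $A\subseteq E$ be a symmetric total null family, and let $K$ be its closed convex hull. Let $u\in E^*\setminus\{0\}$ and $m:=\sup_Ku$. Then the set $F$ of maximizers of $u$ on $K$ is the convex hull of a nonempty finite subset of $A$, and there is $\alpha>0$ with*

$$m-\langle u,x\rangle\ge\alpha\,\mathrm d_F(x)\quad\text{for each }x\in K.$$

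*Proof.* We have $m=\sup_Au>0$, and $u>m/2$ at only finitely many points of $A$. Hence $A_0:=\{a\in A:\langle u,a\rangle=m\}$ is finite and nonempty, and $u\le m-\beta$ on $A\setminus A_0$ for some $\beta>0$.

Let $F_0:=\operatorname{co}A_0$, and let $K'$ be the closed convex hull of $A\setminus A_0$. Since $F_0$ is compact and $K'$ is closed and bounded, $\operatorname{co}(F_0\cup K')$ is closed, and so it equals $K$. Write $x\in K$ as $(1-t)p+tq$ with $p\in F_0$, $q\in K'$ and $t\in[0,1]$. Then

$$m-\langle u,x\rangle\ge\beta t,\qquad \mathrm d_{F_0}(x)\le t\operatorname{diam}K.$$

Thus $F=F_0$, and we may take $\alpha=\beta/\operatorname{diam}K$. □

**Proposition 4.5.** *Let $X$ be a dense subspace of $E$, and let $w\in E\setminus X$. If $X+\mathbb Rw$ contains a total null family, then $X$ contains a nonempty closed bounded convex set without support points. This applies to every dense hyperplane of a WCG Banach space.*

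*Proof.* Define a linear functional $\varphi$ on $X+\mathbb Rw$ by $\varphi(x+tw):=2t$. Multiplying the members of the given family $A_1$ by factors in $(0,1]$, we may assume that $|\varphi|\le1$ on $A_1$.

Put $w_0:=0$, and choose $w_n\in X$ with $\|w-w_n\|\le4^{-n}$ for $n\ge1$. The vectors $v_n:=2^n(w_n-w_{n-1})$ belong to $X$ and tend to zero. Hence

$$A:=A_1\cup(-A_1)\cup\{\pm v_n:n\ge1\}$$

is a symmetric total null family, and $|\varphi|\le1$ on $\operatorname{co}A$. Let $K$ be the closed convex hull of $A$ in $E$. Then

$$w-w_n=\sum_{k>n}2^{-k}v_k\in2^{-n}K. \tag{4.2}$$

The set $C:=X\cap(K-w)$ is closed in $X$, bounded and convex. We claim that it is dense in $K-w$, and in particular nonempty. Given $p\in\operatorname{co}A$ and $n\ge1$, put

$$c_n:=1-\tfrac12(1-2^{1-n})\varphi(p)\in[\tfrac12,\tfrac32],\qquad p_n:=(1-2^{1-n})p+c_n(w-w_n).$$

By (4.2) and $0\in K$, the last term belongs to $2^{1-n}K$, so $p_n\in K$. Also $\varphi(p_n)=2$, so $p_n-w\in X$. Thus $p_n-w\in C$, and $p_n\to p$ proves the claim.

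Suppose that a nonzero $u\in X^*$ attains its supremum over $C$ at $z$. By the claim, $z+w$ maximizes $u$ over $K$. Lemma 4.4 gives $z+w\in\operatorname{co}A$, which is impossible because $\varphi(z+w)=2$.

For a dense hyperplane we have $X+\mathbb Rw=E$, so the last assertion follows from Lemma 2.2. □

A separable normed space contains a total sequence tending to zero. Proposition 4.5 therefore contains Fonf's Theorem 1.1 as a special case.

## 5. Weak sharp minima for convex infinite optimization problems

Let $S\subseteq X$ be nonempty, closed and convex. Let $\psi$ be a proper lsc convex function on $X$ that takes a constant value $\lambda\in\mathbb R$ on $S$. The function $\hat f$ in (1.2), with the solution set of (1.1), is the main example. For $x_0\in S$ and $\alpha,r>0$, consider the conditions

$$\alpha\,\mathrm d_S(x)\le\psi(x)-\lambda\quad\text{for each }x\in X\cap\mathbb B(x_0,r), \tag{5.1}$$

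$$\alpha\mathbb B^*\cap\mathrm N_S(z)\subseteq\partial\psi(z)\quad\text{for each }z\in S\cap\mathbb B(x_0,r). \tag{5.2}$$

Either condition holds *locally* if it holds for some $\alpha,r>0$. It holds *boundedly* if for each $r>0$ it holds for some $\alpha>0$.

**Definition 5.1.** The normal cone criterion is *valid for $S$* if, for all such $\psi$ and all $x_0\in S$, the local versions of (5.1) and (5.2) are equivalent, and so are their bounded versions.

One direction holds in every normed space. Assume (5.1), and let $z\in S$ with $\|z-x_0\|<r$ and $u\in\alpha\mathbb B^*\cap\mathrm N_S(z)$. For $x$ near $z$,

$$\langle u,x-z\rangle\le\alpha\,\mathrm d_S(x)\le\psi(x)-\psi(z).$$

By convexity, $u\in\partial\psi(z)$. Thus (5.1) implies (5.2) with any smaller radius. The converse is the direction that depends on the space.

**Proposition 5.2.** *Let $Z\neq\{0\}$ be a closed subspace of $X$, and let $S\subseteq Z$ be a nonempty closed bounded convex set without support points in the space $Z$. Put $\psi:=\mathrm d_Z+\mathrm d_S^2$. Then $\operatorname{argmin}\psi=S$, and* (5.2) *holds with $\alpha=1$ for all $x_0\in S$ and $r>0$, whereas* (5.1) *holds for no $x_0$, $\alpha$ and $r$. Such $Z$ and $S$ exist in every incomplete normed space.*

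*Proof.* The function $\psi$ is continuous, convex and nonnegative, and it vanishes exactly on $S$. For $z\in S$ we have $\mathrm N_S(z)=Z^\perp$, so

$$\mathbb B^*\cap\mathrm N_S(z)=\partial\mathrm d_Z(z)\subseteq\partial\psi(z).$$

The interior of $S$ in $Z$ is empty, since otherwise its boundary points would be support points. Each $x_0\in S$ is therefore a limit of points $x\in Z\setminus S$. Along them, $\psi(x)/\mathrm d_S(x)=\mathrm d_S(x)\to0$.

If $X$ is incomplete, let $Z$ be the closed linear span in $X$ of a nonconvergent Cauchy sequence, and apply Theorem 1.1 to $Z$. □

The same sets show that the formula expressing $\mathrm d_S$ as the supremum of the distances to the translated tangent cones of $S$, used in [13, Lemma 2.1(iii)], can fail in every incomplete space. They also show that the other half of the Bishop–Phelps theorem, the norm density of support functionals, does force completeness.

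In a Bernstein subspace, the criterion can fail only for sets without remote points. For all other sets it holds with an explicit modulus, even if (5.2) is not checked on a countable union of weakly compact sets.

**Theorem 5.3.** *Let $X$ be a Bernstein subspace of $E$, and let $S$ have a remote point $\xi$. Put $\theta:=\theta(\xi)$, and let $x_0\in S$ and $\alpha,r>0$. Suppose that*

$$\alpha\mathbb B^*\cap\mathrm N_S(z)\subseteq\partial\psi(z)$$

*for all $z\in S\cap\mathbb B(x_0,3r)$ outside a countable union of weakly compact subsets of $E$. Then*

$$\psi(x)-\lambda\ge\frac{\alpha\,\theta}{\theta+\|\xi-x_0\|+2r}\,\mathrm d_S(x)\quad\text{for each }x\in X\cap\mathbb B(x_0,r). \tag{5.3}$$

*In particular, the normal cone criterion is valid for $S$.*

*Proof.* Let $K$ be the closure of $S$ in $E$, and put $M:=1+(\|\xi-x_0\|+2r)/\theta$. Fix $x\in X\cap\mathbb B(x_0,r)$, $\kappa\in(0,1)$ and $\varepsilon\in(0,r)$.

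Apply Lemma 2.1(ii) and (i) to $\|\cdot-x\|+\delta_K$, starting from $x_0$. We obtain $z_0\in K$ with $\|z_0-x\|\le r$, a functional $j\in\mathbb B^*$ with $\langle j,x-z_0\rangle=\|x-z_0\|$, and $u_0\in\mathrm N_K(z_0)$ with $\|u_0-j\|\le\kappa$. Hence

$$\|z_0-x_0\|\le2r,\qquad\|u_0\|\le1+\kappa,\qquad\langle u_0,x-z_0\rangle\ge(1-\kappa)\,\mathrm d_S(x).$$

For $g=\delta_K$ and $\rho=0$, the gap satisfies

$$\gamma(z_0,u_0)=\langle u_0,z_0-\xi\rangle\le(1+\kappa)(\|\xi-x_0\|+2r).$$

Apply Theorem 3.3 at $(z_0,u_0)$, with $L=\mathbb R(x-z_0)$ and with the exceptional weakly compact sets. The resulting Cantor set meets $X$. This gives a nonexceptional point $z\in S$ and a normal $u\in\mathrm N_S(z)$ such that

$$\|z-z_0\|\le\varepsilon,\qquad|\langle u-u_0,x-z_0\rangle|\le\varepsilon r,\qquad\|u\|\le M':=(1+\kappa)M+\varepsilon.$$

As $\|z-x_0\|\le3r$, the hypothesis gives $(\alpha/M')u\in\partial\psi(z)$. Therefore

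$$\psi(x)-\lambda\ge\frac{\alpha}{M'}\langle u,x-z\rangle\ge\frac{\alpha}{M'}\big((1-\kappa)\,\mathrm d_S(x)-\varepsilon r-\varepsilon M'\big).$$

Letting $\varepsilon\to0$ and $\kappa\to0$ proves (5.3). □

**Corollary 5.4.** *Let $X$ be a Bernstein subspace of $E$, and suppose that the solution set $S$ of* (1.1) *has a remote point. This is the case if $E$ is not WCG and $S$ is total. Then* (1.1) *has local (resp. bounded) weak sharp minima if and only if* (1.3) *holds locally (resp. boundedly). In particular, it suffices that*

$$\alpha\mathbb B^*\cap\mathrm N_S(z)\subseteq\partial f(z)+\operatorname{cl}^*\operatorname{co}\Big(\{0\}\cup\bigcup_{y:\,\phi_y(z)=0}\partial\phi_y(z)\Big)+\mathrm N_\Omega(z)\cap\mathbb B^*$$

*hold locally (resp. boundedly), where $\operatorname{cl}^*$ denotes weak\* closure.*

*Proof.* The claim about total sets is Lemma 2.4, and the equivalence is Theorem 5.3 with $\psi=\hat f$. The three sets on the right are contained in the subdifferentials at $z$ of the three summands in (1.2). Their sum therefore lies in $\partial\hat f(z)$. □

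*Proof of Theorem 1.2.* (I) A space that is not WCG is nonreflexive, so Lemma 4.2 provides a Bernstein hyperplane $X$. Theorem 4.3 gives (b) and (c). Property (a) follows from (b), since a nonempty bounded set has a boundary point. Lemma 2.4 and Theorem 5.3 give (d).

(II) Let $X$ be a dense hyperplane of a WCG space. By Proposition 4.5, it contains a nonempty closed bounded convex set $C$ without support points, so (a) and (b) fail. The set $C$ is total, because otherwise all its points would be support points. The graph of $\partial\delta_C$ is $C\times\{0\}$, which is properly contained in the monotone set $X\times\{0\}$, so (c) fails. Finally, (d) fails by Proposition 5.2 with $Z=X$ and $S=C$. □

**Remark 5.5.** The bound on the density is used only in Lemma 4.2, and we do not know whether Theorem 1.2(I) holds without it. Assertion (II) concerns hyperplanes. We do not decide (Q) for all dense subspaces of nonseparable WCG spaces, and in particular not for all inner product spaces.
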